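# Edge-Weighted Online Bipartite Matching with Optimal Robustness Guarantees against Multiple Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An online matching platform often has several policies at hand, such as a trusted expert and a few reinforcement learning (RL) models. Li, Yang and Ren (2023) showed how to use an RL policy while remaining $\rho$-competitive against one expert. They left open what can be guaranteed against the RL policy itself, or against several policies. We answer both questions with matching upper and lower bounds. For any number of policies, with or without free disposal, we determine up to its boundary the region of ratios that a deterministic algorithm can guarantee simultaneously. The guarantee against the expert carries no additive loss. For two policies, we also determine the exact randomized region. With free disposal, the ratio against RL rises from $1-\rho$ to any value below $4(1-\rho)/(4-3\rho)$ deterministically, and to $2\sqrt{1-\rho}-(1-\rho)$ with randomization. Finally, with free disposal and large capacities, we prove that the optimal ratio against the best of $k$ policies is $1-1/e+\Theta(1/\log k)$.

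## 1. Introduction

In online bipartite matching, items arrive one at a time and must be assigned immediately to offline items of limited capacity. The problem models ad display, task scheduling and recommendation. Expert algorithms for it have worst-case guarantees (Karp et al., 1990; Feldman et al., 2009), but they can be conservative on typical inputs. RL policies often earn more on average, yet they can fail badly on individual instances.

Li et al. (2023) combine the two in an algorithm called LOMAR. Their main theorem states that its reward satisfies $R\ge\rho R^\pi-B$ on every instance, for any expert $\pi$ and any chosen $\rho\in[0,1]$ and $B\ge0$. This guarantee is one-sided, since ignoring the RL policy would satisfy it as well. They pose the comparison with pure RL, and the use of multiple experts or RL models, as open problems.

In this paper, we seek guarantees against all the available policies at once, and we obtain three tight results.

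First, we design a deterministic switching rule for $k$ policies. It keeps the guarantee of Li et al. against the expert with $B=0$ and adds a guarantee against every other policy. The region of ratios it attains is optimal up to its boundary, in both disposal settings (Theorem 4.1).

Second, we find the exact region for randomized algorithms with one expert and one RL policy, again in both settings (Theorem 5.1). With free disposal and growing capacities, deterministic algorithms approach this larger region too.

Third, we consider the best of $k$ policies under free disposal and large capacities. The ratio $1-1/e$ is available here without consulting any policy. We show that the optimal advantage over it is $\Theta(1/\log k)$ (Theorem 6.1), whereas the known bounded-degree argument gives an advantage of order $1/k$.

## 2. Related Works

The closest work is Li et al. (2023). Choo et al. (2024), who study unweighted matching, remark that LOMAR is $(1-\rho)$-competitive against its RL policy. An initial coin flip gives the same tradeoff in expectation.

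Another line of work trades performance against one source of advice for performance against the offline optimum OPT (Mahdian et al., 2012; Spaeh and Ene, 2023; Choo et al., 2025; Lindermayr et al., 2026). OPT is a stronger benchmark than ours, but in the fully online model no ratio above $1-1/e$ is possible against it. Jin and Ma (2022) proved that $\sqrt{1-\rho_1}+\sqrt{1-\rho_2}=1$ is the tight tradeoff for two-stage vertex-weighted matching, and that a coin flip is optimal there for unrestricted edge weights. Their curve reappears in Theorem 5.1, whose impossibility proof extends their two-item example. By contrast, our algorithm handles edge weights and arbitrarily many sequential arrivals, with policies as the benchmarks.

Simultaneous competitiveness goes back to Fiat et al. (1991) for paging. Multiple predictions have been studied for minimization problems (Anand et al., 2022; Dinitz et al., 2022). For our problem, two consequences of earlier work are relevant. Randomized greedy selection among $k$ options (Dobzinski and Schapira, 2006; Iwata et al., 2016) gives the common ratio $k/(2k-1)$ in expectation under free disposal. Also, the edges proposed by $k$ policies form a graph of online degree at most $k$, where fractional unweighted matching admits the ratio $1-(1-1/k)^k$ (Buchbinder et al., 2007).

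We use approachability (Blackwell, 1956) and exponential weights (Freund and Schapire, 1997). Section 6 builds on the exponential scores of Feldman et al. (2009), in the weight-level form of Devanur et al. (2016). Its hard instance starts from the multi-stage construction of Feng and Niazadeh (2025), which we modify to use far fewer random bits.

## 3. Problem Formulation

### 3.1 Model

Each offline item $u\in\mathcal U$ has an integer capacity $c_u\ge1$. Online items $v=1,2,\dots$ arrive in order, and each reveals its neighbors and the weights $w_{uv}>0$ of its edges. The algorithm matches $v$ to one neighbor or skips it. We write $R_v$ for the reward after step $v$ and $R$ for the final reward. One parameter $\theta\ge1$ covers both settings.

- **No free disposal.** Item $u$ can be matched at most $c_u$ times. Its edge weights lie in $[w_{u,\min},w_{u,\max}]$, where $w_{u,\max}\le\theta\, w_{u,\min}$ for a known $\theta$.
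- **Free disposal.** Item $u$ can be matched any number of times, and its $c_u$ largest weights count. The weights need no lower bound, and we set $\theta=1$.

We are given $k\ge2$ online policies $\pi_1,\dots,\pi_k$, of which $\pi_1$ is the expert. Each runs on its own virtual matching and shows its decision before we make ours. Policy $\pi_i$ gains $\Delta_v^i$ at step $v$ and $R^i=\sum_v\Delta^i_v$ in total. If the policies are randomized, we condition on their random choices.

To *follow* $\pi_i$ at step $v$ means to copy its decision, or to skip if that decision is infeasible for the actual matching. We denote by $g_v^i$ the increase in the actual reward that this would produce.

### 3.2 Objective

**Definition 1 (Simultaneous competitiveness).** An algorithm is $\boldsymbol\rho$-competitive, for $\boldsymbol\rho=(\rho_1,\dots,\rho_k)$, if there is a constant $B$ such that, for all policies and all instances,
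$$\mathbb E[R]\ge\rho_iR^i-B\qquad(i=1,\dots,k).$$
The expectation is over the algorithm's own randomness, on an instance fixed in advance. The constant $B$ may depend on $\boldsymbol\rho$, $\theta$ and a known upper bound $W$ on the weights.

Our goal is to find all attainable vectors $\boldsymbol\rho$. Because the inequality holds for each instance, it also bounds the average reward relative to pure RL under every distribution of instances.

## 4. Design of Online Switching for Multiple Policies

### 4.1 Online Switching

Let $r_i=1/\rho_i-\theta$. We keep a balance $D_i$ for each policy. When we follow $\pi_j$ at step $v$, the balance changes by
$$d_v^i=r_i\,g_v^j+\theta\, g_v^j\,\mathbb I_{i=j}-g_v^i. \tag{1}$$
Equivalently, we credit $g_v^j/\rho_i$ and debit $g_v^i$. If $j\ne i$, we also reserve $\theta g_v^j$, because $\pi_i$ may later use the capacity we have just consumed. This adapts the reservation idea of Li et al. (2023). Lemma A.1 shows that $R/\rho_i-R^i\ge D_i$.

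**Algorithm 1 (Deterministic switching).** The inputs are $\boldsymbol\rho$ and $\eta>0$. Start in a warm-up phase with all $D_i=0$. For each online item $v$:

1. During the warm-up, set $\lambda=(1,0,\dots,0)$. Afterwards, let $\lambda$ be the probability vector with $\lambda_i\propto\exp(-\eta(D_i-D_i^0))$.
2. Follow a policy $\pi_j$ that maximizes $g_v^j(\langle\lambda,r\rangle+\theta\lambda_j)$.
3. Add $d_v^i$ to each $D_i$.
4. If the warm-up is still running and $D_1\ge(\ln k)/\eta$, end it and record $D^0=D$.

The warm-up builds a surplus against the expert. After that, the algorithm favors policies whose balances have fallen.

### 4.2 Robustness Region

Let $\mathcal P_\theta$ be the set of $\boldsymbol\rho\in(0,1]^k$ such that all $r_i\ge0$ and
$$\sum_{i=1}^k\frac{\lambda_i}{\langle\lambda,r\rangle+\theta\lambda_i}\le1\qquad\text{for all }\lambda\in(0,\infty)^k. \tag{2}$$
The meaning of (2) is that, for any gains and any weighting of the balances, some policy can be followed without lowering the weighted balance.

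### 4.3 Robustness Analysis

All theorems are proved in the appendix.

**Theorem 4.1.** *The following statements hold in both disposal settings.*

*(a) Let $\bar{\boldsymbol\rho}\in\mathcal P_\theta$ and $0<\rho_i<\bar\rho_i$ for all $i$. Put*
$$\varepsilon=\min\Big\{1,\ \min_i\Big(\frac1{\rho_i}-\frac1{\bar\rho_i}\Big)\Big\},\qquad\mu=\frac{\varepsilon^2}{\varepsilon+\theta},\qquad\Lambda=\max_i\frac1{\rho_i}.$$
*For any capacities and any instance, Algorithm 1 with $\eta=\mu/(\Lambda^2W)$ satisfies*
$$R\ge\rho_1R^1\qquad\text{and}\qquad R\ge\rho_iR^i-\frac{3\Lambda^2W\ln k}{\mu^2}\quad(i\ge2).$$

*(b) If $\boldsymbol\rho\in(0,1]^k\setminus\mathcal P_\theta$, then no deterministic algorithm is $\boldsymbol\rho$-competitive on instances with unit capacities.*

Every $\rho_1\in(0,1/\theta)$ can be used in part (a), because (2) holds whenever $r_1>0$ and the other $r_i$ are large enough. In this range, which is all of $(0,1)$ under free disposal, we retain the guarantee of Li et al. and add an optimal set of further guarantees. For $\rho_1>1/\theta$, part (b) shows that no deterministic algorithm can add any positive ratio against a second policy.

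**Corollary 4.1.1.** *For $k=2$ and $\theta=1$, the region is $\rho_2\le4(1-\rho_1)/(4-3\rho_1)$. For any $k$ and $\theta$, the supremum of the deterministic ratios against the best policy is $1/(\theta+(1-\theta/k)^+)$.*

*Proof.* In the first case, (2) reduces to $\lambda_1\lambda_2\le(r_1\lambda_1+r_2\lambda_2)^2$ for all $\lambda$, that is, to $4r_1r_2\ge1$. In the second, all $r_i$ are equal and we normalize $\sum_i\lambda_i=1$. By concavity, the left side of (2) has maximum $1/(r_1+\theta/k)$. ∎

## 5. Randomized Switching between the Expert and RL

Let $k=2$, $h=\theta-1$ and $m=\rho_1+\rho_2-1$. Define $\mathcal Q_\theta$ as the set of $\boldsymbol\rho\in[0,1]^2$ with
$$\frac{(1-\rho_2)a}{b+ha}+\frac{(1-\rho_1)b}{a+hb}\ge m\qquad\text{for all }a,b>0. \tag{3}$$
If $m\le0$, an initial coin flip between the two policies attains $\boldsymbol\rho$. For $m>0$ we add a third mode.

**Algorithm 2 (Randomized switching).** With probability $1-\rho_2$, always follow $\pi_1$. With probability $1-\rho_1$, always follow $\pi_2$. With the remaining probability $m$, do the following at each step $v$:

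1. Set $a=\Delta_v^1$ and $b=\Delta_v^2$. Choose $z_1,z_2\ge0$ with $z_1+z_2=m$ and
$$z_1(b+ha)\le(1-\rho_2)a,\qquad z_2(a+hb)\le(1-\rho_1)b. \tag{4}$$
2. Follow $\pi_i$ with probability $z_i/m$.

Condition (3) provides $z_1,z_2$ when $a,b>0$. Taking a limit point provides them when $a$ or $b$ is zero.

**Theorem 5.1.** *In both disposal settings, if $\boldsymbol\rho\in\mathcal Q_\theta$, then randomized switching is $\boldsymbol\rho$-competitive with $B=0$ for any capacities. If $\boldsymbol\rho\in[0,1]^2\setminus\mathcal Q_\theta$, then no randomized algorithm is $\boldsymbol\rho$-competitive, even when all capacities equal any given $c$. Moreover,*
$$\mathcal Q_1=\big\{\sqrt{1-\rho_1}+\sqrt{1-\rho_2}\ge1\big\},\qquad\mathcal Q_\theta=\big\{(\theta-1)m\le1-\max(\rho_1,\rho_2)\big\}\quad(\theta\ge2).$$

Thus the coin flip is suboptimal for every finite $\theta$. Large capacities can also take the place of randomness.

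**Corollary 5.1.1.** *Assume free disposal and $c_u\ge c$ for all $u$. For each $\boldsymbol\rho\in\mathcal Q_1$, a deterministic algorithm satisfies $R\ge(1-2/\sqrt c)\rho_iR^i$ for $i=1,2$ on every instance.*

The table evaluates the ratio against RL for $\theta=1$.

| Ratio $\rho_1$ against the expert | 0.4 | 0.6 | 0.8 | 0.99 |
|---|---|---|---|---|
| Linear tradeoff $1-\rho_1$ | 0.600 | 0.400 | 0.200 | 0.010 |
| Deterministic supremum | 0.857 | 0.727 | 0.500 | 0.039 |
| Randomized optimum | 0.949 | 0.865 | 0.694 | 0.190 |

## 6. Many Policies with Large Capacities

We now assume free disposal and compete with the best of $k$ policies.

**Cells and loads.** A *cell* is a pair $\omega=(u,\zeta)$ with $u\in\mathcal U$ and $\zeta>0$. Let $n_v(u,\zeta)$ count the edges of weight at least $\zeta$ that we have matched to $u$ through step $v$. The *load* of the cell is $y_v=\min\{1,n_v/c_u\}$. Let $a_v^i(\omega)\in\{0,1/c_u\}$ be the increase at step $v$ of the corresponding load of $\pi_i$. For a function $\phi$ on cells, write $\int\phi=\sum_uc_u\int_0^\infty\phi(u,\zeta)\,d\zeta$. Then
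$$R_v=\int y_v,\qquad R^i=\sum_v\int a_v^i,\qquad\sum_va_v^i\le1.$$

**Scores.** Set $\delta=10^{-8}/\ln k$, $\beta=1/(200\ln k)$ and $Z=[1/4,1/2)$. Define
$$\gamma=1-\frac1e+\delta\big(e^{-1/4}-e^{-1/2}\big),\qquad A(y)=\int_0^ye^{y-s}\big(1-\gamma+\delta\,\mathbb I_{s\in Z}\big)\,ds.$$
Each cell has a counter, initially zero. At step $v$, a cell is *active* if $y_{v-1}\in Z$. It is *discounted* if it is active and its counter is below 99 at the start of the step. Its score is
$$P_v=\gamma-A(y_{v-1})-\delta\,\mathbb I_{\text{discounted}}.$$

The discount is what lifts the target $\gamma$ above $1-1/e$. It hurts us against $\pi_i$ only when $\pi_i$ uses a discounted cell whose load then almost stops growing. We learn which policies are affected, and lift the discount where they make many proposals.

**Algorithm 3 (Learned discounts).** Divide time into epochs $n=0,1,\dots$. Epoch $n$ starts with reward $M_n$. It ends with the first step that takes the reward above $(1+\beta)M_n$, or with the last item. Initially all $L^i=0$.

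1. At the start of epoch $n\ge1$, fix the probability vector $p_i\propto\exp(L^i/(4\beta M_n))$. In epoch 0, take $p$ uniform.
2. Match each arriving $v$ to a neighbor $u$ that maximizes $\int_0^{w_{uv}}P_v(u,\zeta)\,d\zeta$.
3. Add $c_u\sum_ip_ia_v^i(\omega)$ to the counter of each active cell $\omega=(u,\zeta)$. Then reset to zero the counter of every cell whose load has just increased.
4. At the end of the epoch, with current loads $y^{\rm end}$, add to each $L^i$ the loss
$$\ell_n^i=\sum_{v\in\text{epoch }n}\int a_v^i\;\mathbb I\big[\text{discounted at }v\text{ and }y^{\rm end}<y_{v-1}+3\delta\big].$$

After step $v$, the cells of each offline item form at most $v+1$ intervals with identical histories. Hence the algorithm needs only polynomially many operations.

**Theorem 6.1.** *There is an absolute constant $C$ with the following properties.*

*(a) With free disposal and all $c_u\ge C\ln k$, Algorithm 3 satisfies, on every instance,*
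$$R\ge\Big(1-\frac1e+\frac1{C\ln k}\Big)\max_iR^i\qquad\text{and}\qquad R\ge\Big(1-\frac1e-\delta\Big)\mathrm{OPT}.$$

*(b) Any randomized $(\rho,\dots,\rho)$-competitive algorithm has $\rho\le1-1/e+O(1/\log k)$. This holds in both disposal settings, with unit weights and any common capacity.*

Our proof gives $C=3\cdot10^9$. The theorem therefore identifies the rate in $k$, but it does not give a useful numerical gain for small $k$.

## 7. Conclusion

We have strengthened the single-expert guarantee of Li et al. (2023) to simultaneous guarantees with matching impossibility results. These cover deterministic algorithms with any number of policies, randomized algorithms with two policies, and the dependence on $k$ for large capacities. The exact randomized region for $k\ge3$ remains open, as does the leading constant in Theorem 6.1.

# Appendix

Appendix A treats deterministic switching, Appendix B treats randomized switching, and Appendix C treats many policies with large capacities.

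## A. Proof of Theorem 4.1

We start with a lemma that handles the two disposal settings for both switching algorithms.

**Lemma A.1.** *Suppose an algorithm follows $\pi_{j_v}$ at each step $v$. Then, for every $i$,*
$$R^i\le\sum_vg_v^i+\theta\sum_{v:j_v\ne i}g_v^{j_v}, \tag{5}$$
$$\sum_{v:j_v=i}\Delta_v^i\le R+(\theta-1)\sum_{v:j_v\ne i}\Delta_v^{j_v}. \tag{6}$$

*Proof.* Note that $R=\sum_vg_v^{j_v}$.

**No free disposal.** Call a decision of $\pi_i$ *blocked* if it selects an item $u$ that is already full in the actual matching. Suppose $u$ has a blocked decision, and $n$ of its $c_u$ actual matches were made with $j_v=i$. These are $n$ unblocked decisions of $\pi_i$, so $u$ has at most $c_u-n$ blocked ones. Pair these with distinct actual matches to $u$ made with $j_v\ne i$. Paired weights differ by a factor of at most $\theta$. The total blocked weight is therefore at most $\theta\sum_{v:j_v\ne i}g_v^{j_v}$.

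At all other steps $g_v^i=\Delta_v^i$, which gives (5). Summing only over steps with $j_v=i$, and using $g_v^j\le\Delta_v^j$, gives (6).

**With free disposal.** The reward of an edge set $S$ is
$$f(S)=\sum_u\int_0^\infty\min\big\{c_u,\,|\{uv\in S:w_{uv}\ge\zeta\}|\big\}\,d\zeta,$$
which is monotone and submodular. Let $S$ be our edge set and $S^i$ that of $\pi_i$. Then
$$R^i\le f(S\cup S^i)\le R+\sum_{v:j_v\ne i}g_v^i,$$
which is (5) with $\theta=1$. For (6), add in arrival order only the edges chosen with $j_v=i$. They form a subset of $S^i$, so each has marginal value at least $\Delta_v^i$. They also form a subset of $S$, so their total value is at most $R$. ∎

Subtracting (5) from $R/\rho_i=\sum_v(r_i+\theta)g_v^{j_v}$ yields
$$R/\rho_i-R^i\ge\sum_vd_v^i=D_i. \tag{7}$$

### A.1 The Guarantee

Write $g_v^*=\max_ig_v^i\le W$. By (1), $-g_v^*\le d_v^i\le\Lambda g_v^*$.

**Lemma A.2.** *At every step of Algorithm 1, $\sum_i\lambda_id_v^i\ge\mu g_v^*$.*

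*Proof.* Let $\bar r_i=1/\bar\rho_i-\theta$, $s=\langle\lambda,r\rangle$ and $\bar s=\langle\lambda,\bar r\rangle$. Then $s\ge\bar s+\varepsilon\ge\varepsilon$. Put
$$F=\max_ig_v^i(s+\theta\lambda_i),\qquad\bar F=\max_ig_v^i(\bar s+\theta\lambda_i).$$
For positive $\lambda$, we have $g_v^i\le\bar F/(\bar s+\theta\lambda_i)$, so (2) gives $\sum_i\lambda_ig_v^i\le\bar F$. This inequality extends to all probability vectors by continuity. Also, $\bar F\le(1-\varepsilon/(s+\theta))F$ and $F\ge sg_v^*$. Hence
$$\sum_i\lambda_id_v^i=F-\sum_i\lambda_ig_v^i\ge\frac{\varepsilon s}{s+\theta}\,g_v^*\ge\mu g_v^*.\qquad∎$$

Let $\tau=(\ln k)/\eta$. Since $\mu\le1/2$, we have $\Lambda W\le\tau$.

During the warm-up, Lemma A.2 gives $d_v^1\ge\mu g_v^*$, and so $d_v^i\ge-d_v^1/\mu$. Up to and including its last step, we therefore have $0\le D_1\le2\tau$ and $D_i\ge-2\tau/\mu$.

After the warm-up, use $|\eta d_v^i|\le1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$ to obtain
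$$\sum_i\lambda_ie^{-\eta d_v^i}\le1-\eta\mu g_v^*+\eta^2\Lambda^2Wg_v^*=1.$$
By induction, $\sum_i\exp(-\eta(D_i-D_i^0))\le k$, and thus $D_i\ge D_i^0-\tau$. Since $D_1^0\ge\tau$, we have $D_1\ge0$ and $D_i\ge-3\tau/\mu$ at all times. Part (a) follows from (7).

### A.2 The Impossibility Result

Consider a deterministic $\boldsymbol\rho$-competitive algorithm. Fix $g\in[0,\infty)^k$, scaled so that $\theta\max_ig_i\le W$.

First, $n$ online items arrive. Each has its own $k$ offline items of unit capacity, with edge weights $g_1,\dots,g_k$, where zero means that the edge is absent. Policy $\pi_i$ takes the $i$-th edge if it is present. Let $nx_j$ be the number of times the algorithm takes the $j$-th edge, and let $G=\sum_jx_jg_j$.

For each $i$, the instance can continue as follows. For every offline item of type $j\ne i$ that the algorithm has filled, a new online item arrives with a single edge to it, of weight $\theta g_j$. Policy $\pi_i$ takes all these edges, and the algorithm gains nothing from them. Hence
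$$G\ge\rho_i\big(g_i+\theta(G-x_ig_i)\big)-B/n.$$
Taking a limit point as $n\to\infty$, we find $x\ge0$ with $\sum_jx_j\le1$ and
$$r_iG+\theta x_ig_i\ge g_i\qquad\text{for all }i. \tag{8}$$

If only $g_l$ is positive, inequality $l$ forces $G>0$, and the others force $r_i\ge0$ for $i\ne l$. Since $k\ge2$, all $r_i\ge0$.

Now fix a positive $\lambda$. As (8) is homogeneous in $g$, we may take $g_i=1/(\langle\lambda,r\rangle+\theta\lambda_i)$. Summing (8) with weights $\lambda_i$ gives
$$\sum_i\lambda_ig_i\le\sum_jx_jg_j(\langle\lambda,r\rangle+\theta\lambda_j)\le1.$$
This is (2), so $\boldsymbol\rho\in\mathcal P_\theta$. ∎

## B. Proofs of Theorem 5.1 and Corollary 5.1.1

### B.1 The Guarantee

The numbers $z_{1,v},z_{2,v}$ chosen at step $v$ depend only on the policies' own gains, so they are not random. Applying (6) to the third mode gives
$$\mathbb E[R]\ge(1-\rho_2)R^1+(1-\rho_1)R^2+\sum_v\big(z_{1,v}\Delta_v^1-hz_{2,v}\Delta_v^2\big).$$
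Substitute $z_{1,v}=m-z_{2,v}$ and $1-\rho_2+m=\rho_1$. By (4),
$$\mathbb E[R]\ge\rho_1R^1+\sum_v\big[(1-\rho_1)\Delta_v^2-z_{2,v}(\Delta_v^1+h\Delta_v^2)\big]\ge\rho_1R^1.$$
The bound against $\pi_2$ is symmetric.

The formula for $\mathcal Q_1$ follows because, for $h=0$, the left side of (3) has infimum $2\sqrt{(1-\rho_1)(1-\rho_2)}$. For $h\ge1$, letting $a$ or $b$ tend to zero in (3) gives $hm\le1-\max(\rho_1,\rho_2)$. Conversely, if this inequality holds and $m>0$, the left side of (3) is at least
$$m\Big(\frac{ha}{b+ha}+\frac{hb}{a+hb}\Big)\ge m.$$

### B.2 The Impossibility Result

Take offline items $u_1,u_2$ of capacity $c$. First, $c$ online items arrive, each with weight $a$ to $u_1$ and weight $b$ to $u_2$, scaled as in Appendix A.2. Policy $\pi_i$ uses $u_i$. Let $cx_i$ be the expected number of items that the algorithm assigns to $u_i$.

In one continuation, $c$ more items arrive with a single edge of weight $\theta b$ to $u_2$, and $\pi_1$ takes them. Competitiveness requires
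$$x_1a+x_2b+(1-x_2)\theta b\ge\rho_1(a+\theta b).$$
The symmetric continuation gives the symmetric inequality. To remove $B$ here, use many disjoint copies, present all first phases before any continuation, and take a limit point of the average of $x$.

Put $z_1=x_1-(1-\rho_2)$, $z_2=x_2-(1-\rho_1)$ and $\sigma=m-z_1-z_2=1-x_1-x_2\ge0$. The two inequalities become
$$(1-\rho_1)b\ge z_2(a+hb)+\sigma a,\qquad(1-\rho_2)a\ge z_1(b+ha)+\sigma b.$$

**Case 1: $h\le1$.** Divide them by $a+hb$ and $b+ha$, respectively. Both divisors are at most $a+b$. The left side of (3) is therefore at least $z_1+z_2+\sigma=m$.

**Case 2: $h>1$.** Take $a>0$ and $b=0$, so that $u_2$ has no edges. The first inequality gives $z_1\ge m$, and the second then gives $1-\rho_2\ge hm$. By symmetry, $1-\rho_1\ge hm$. So $\boldsymbol\rho\in\mathcal Q_\theta$ by Appendix B.1. ∎

### B.3 Derandomization

We use the method of conditional expectations. Let $x_{uv}$ be the probability that randomized switching matches $v$ to $u$. Under free disposal no decision is blocked, so $x_{uv}$ can be computed online.

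For each pair $(u,\zeta)$ with $\zeta>0$, keep two numbers $X$ and $N$, initially zero. If $X<c_u$ before step $v$ and $w_{uv}\ge\zeta$, add $x_{uv}$ to $X$, and also add 1 to $N$ if we match $v$ to $u$. Thus $X<c_u+1$ always. Write $I(\phi)=\sum_u\int_0^\infty\phi\,d\zeta$. By Jensen's inequality, $I(X)$ is at least the expected reward of randomized switching. Our own reward is at least $I(\min\{N,c_u\})$.

Consider the potential
$$\Phi=I\Big(N-X+\frac{X-(N-X)^2}{2\sqrt c}\Big).$$
If the next decision were drawn from $x_{\cdot v}$, each updated $N-X$ would change with mean zero and variance at most $x_{uv}$. The expected change of $\Phi$ would be nonnegative. We choose a decision that does not decrease $\Phi$, so $\Phi\ge0$ at the end.

Whenever $N>c_u$,
$$N-c_u\le N-X+1\le\frac{(N-X)^2}{2\sqrt c}+\frac{\sqrt c}2+1\le\frac{(N-X)^2}{2\sqrt c}+\frac{3c_u}{2\sqrt c}.$$
Consequently,
$$\Big(1+\frac3{2\sqrt c}\Big)R\ge I\Big(N-\frac{(N-X)^2}{2\sqrt c}\Big)\ge\Big(1-\frac1{2\sqrt c}\Big)I(X).$$
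The ratio of the two coefficients is at least $1-2/\sqrt c$, which proves the corollary. ∎

## C. Proof of Theorem 6.1

### C.1 The Guarantee

Take $C=3\cdot10^9$. Then $\kappa:=\max_u1/c_u\le\delta/30$. From the definitions, $1-1/e+\delta/6\le\gamma\le2/3$ and
$$A(0)=0,\qquad A(1)=\gamma,\qquad A(1/2)\le1/4,\qquad A'(y)=A(y)+1-\gamma+\delta\,\mathbb I_{y\in Z}\in[1/3,2],$$
where the last identity holds except at the endpoints of $Z$. Thus $0\le P_v\le1$, with $P_v=0$ on cells of load 1 and $P_v\ge1/3$ on active cells.

The maximum in Step 2 equals $G_v:=\int P_v(y_v-y_{v-1})$. Each policy's decision is among our options, so
$$\frac13\int a_v^i\,\mathbb I_{\text{active}}\le\int P_va_v^i\le G_v\le R_v-R_{v-1}. \tag{9}$$

Let $Y$ be the final load and $L^i=\sum_n\ell_n^i$ the final loss. Define
$$H=\sum_v\int(y_v-y_{v-1})\,\mathbb I[\text{active and not discounted at }v].$$
We first show that $H$ and $L^i$ account for the shortfall from $\gamma$, and then bound each of them.

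**Lemma C.1.** *For every $i$, $(1+3\kappa)R\ge\gamma R^i-\delta(H+L^i)$.*

*Proof.* For each cell,
$$Y-A(Y)=\int_0^Y\big(\gamma-A(s)-\delta\,\mathbb I_{s\in Z}\big)\,ds.$$
Split the range into the intervals $[y_{v-1},y_v]$. On each of them, $A(s)\le A(y_{v-1})+2\kappa$. Also $\mathbb I_{s\in Z}\le\mathbb I_{\text{active}}$, except at the single step with $y_{v-1}<1/4\le y_v$. That step occurs only if $Y\ge1/4$, and it costs at most $\delta\kappa\le\kappa Y$. Integrating over cells gives
$$(1+3\kappa)R+\delta H\ge\sum_vG_v+\int A(Y)\ge\sum_v\int a_v^i\big(P_v+A(Y)\big), \tag{10}$$
where the last inequality uses (9) and $\sum_va_v^i\le1$. Now
$$P_v+A(Y)=\gamma+A(Y)-A(y_{v-1})-\delta\,\mathbb I_{\text{discounted}}\ge\gamma-\delta.$$
Since $A'\ge1/3$, this quantity is at least $\gamma$ unless the cell is discounted and $Y<y_{v-1}+3\delta$. As $y^{\rm end}\le Y$, every such exception is counted in $L^i$. ∎

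**Lemma C.2.** *$H\le R/33$.*

*Proof.* Each load increase of $1/c_u$ counted in $H$ erases a counter of at least 99. That counter was built from values $\sum_ip_ia_v^i$, at active steps, that total at least $99/c_u$. By (9),
$$99H\le\sum_v\sum_ip_i\int a_v^i\,\mathbb I_{\text{active}}\le3R,$$
where $p$ is the vector in force at step $v$. ∎

**Lemma C.3.** *For every $i$, $L^i\le0.036R$.*

*Proof.* Epoch 0 has $M_0=0$ and no active cells, so it incurs no loss. Fix an epoch $n\ge1$. Just before its last step, the reward is at most $(1+\beta)M_n$. At that moment, every cell that is active at some step of the epoch has load at least $1/4$. These cells therefore have total measure at most $4(1+\beta)M_n\le5M_n$.

Apply (9) to all steps of the epoch but the last, and use $a_v^i\le\kappa$ for the last. This gives
$$\ell_n^i\le3\beta M_n+5\kappa M_n\le4\beta M_n=:b_n.$$

Next we bound the average loss. Fix a cell $(u,\zeta)$. A step contributes to the loss only if $y_{v-1}\in(y^{\rm end}-3\delta,\,y^{\rm end}]$. This interval contains at most $3\delta c_u+1$ possible loads. At each such load, the discounted steps add at most 100 to the counter, because the counter is below 99 before each of them and each adds at most 1. So the cell contributes at most $100(3\delta+\kappa)\le400\delta$ to the $p$-weighted loss. Hence
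$$\sum_ip_i\ell_n^i\le2000\,\delta M_n.$$

Finally, let $\Psi(b,L)=b\ln\big(\frac1k\sum_ie^{L^i/b}\big)$, which is nonincreasing in $b>0$ by the power mean inequality. Let $L_n$ be the loss vector after epoch $n$. Using $e^x\le1+2x$ on $[0,1]$,
$$\Psi(b_n,L_n)-\Psi(b_n,L_{n-1})=b_n\ln\sum_ip_ie^{\ell_n^i/b_n}\le2\sum_ip_i\ell_n^i.$$
The $b_n$ increase and $\Psi(b_1,0)=0$, so these inequalities telescope. Also, $M_n\le R$, and $M_{n+1}>(1+\beta)M_n$ gives $\sum_nM_n\le2R/\beta$. Since $L^i\le\Psi(b,L)+b\ln k$, we conclude that
$$L^i\le4\beta R\ln k+8000\,\frac{\delta}{\beta}R=0.02R+0.016R.\qquad∎$$

The three lemmas and $3\kappa\le\delta/10$ give $(1+\delta/5)R\ge\gamma R^i$. The first bound in part (a) follows from
$$\frac{\gamma}{1+\delta/5}\ge1-\frac1e+\frac\delta6-\frac{2\delta}{15}=1-\frac1e+\frac1{C\ln k}.$$
Inequalities (9) and (10) hold for any feasible sequence of decisions in place of $\pi_i$, including the offline optimum. Hence $(1+\delta/5)R\ge(\gamma-\delta)\mathrm{OPT}$, which gives the second bound.

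### C.2 The Impossibility Result

The idea is to build an instance with $T$ rounds whose outcome is almost determined by only $3T$ random bits.

**The instance.** Let $T=2^d\ge4$. There are $N=T^T$ offline items of capacity $c$, one for each sequence $u=(u_1,\dots,u_T)$ of labels $u_j\in\{0,1\}^d$. All edges have weight 1. Let $\xi_1,\xi_2,\dots$ be independent uniform bits.

Each offline item reads this common string from its beginning, in at most $T$ rounds. In round $j$, it compares its next unread bits with $u_j$, one at a time. If all $d$ bits agree, the item *retires*. Otherwise the round ends at the first disagreement, and the next round starts at the following position. An item that does not retire in any of the $T$ rounds *survives*.

A *$j$-line* is a set of $T$ items that agree in all coordinates except the $j$-th. Its members behave identically before round $j$. If they reach that round, they start it at the same position $t$, and exactly one of them retires in it. Whether they start at $t$ is determined by $\xi_1,\dots,\xi_{t-1}$.

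For $t=1,2,\dots,Td$, take in a fixed order all $j$-lines, over all $j$, that start round $j$ at position $t$. For each, present $c$ online items whose neighborhood is that line. At the end, present $c$ online items for each survivor, adjacent to that survivor alone.

**The algorithm's reward.** Put $q=1-1/T$. Exactly $Nq^{j-1}/T$ lines are presented in round $j$, and exactly $Nq^T$ items survive.

Fix the algorithm's random choices. Its decision on an item presented at position $t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The policies defined below are functions of the input so far, so they reveal nothing more. Given these bits, each member of a $j$-line presented at $t$ survives with probability $q^{T-j+1}$, since each of its remaining rounds reads fresh bits.

The reward is at most $c$ per survivor, plus the number of assignments to items that retire. Therefore
$$\mathbb E[R]\le cN\Big(q^T+\frac1T\sum_{j=1}^Tq^{j-1}\big(1-q^{T-j+1}\big)\Big)=cN(1-q^T). \tag{11}$$

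**The policies.** For each $s\in\{0,1\}^{3T}$, policy $\pi_s$ supposes that the string is $s$ followed by zeros. Under this supposition, each offline item $u$ has its own designated neighborhood: the line on which it retires, or $\{u\}$ if it survives. The policy matches an arrival with that neighborhood to $u$ if capacity remains, and skips all other arrivals.

Let $s$ be the true prefix of $\xi$. Then $\pi_s$ fills every item that reads at most $3T$ bits. The number of bits an item reads is stochastically dominated by a sum of $T$ independent geometric variables of mean 2 and variance 2. By Chebyshev's inequality, it exceeds $3T$ with probability at most $2/T$. Thus
$$\mathbb E\big[\max_sR^s\big]\ge cN(1-2/T). \tag{12}$$

To remove the constant $B$, take many disjoint copies driven by the same bits, presenting position $t$ in all copies before position $t+1$. Averaging the competitiveness inequality over $\xi$ and using (11) and (12), we obtain, for $k\ge8^T$,
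$$\rho\le\frac{1-(1-1/T)^T}{1-2/T}=1-\frac1e+O(1/T).$$
For $k\ge8^4$, choose $T$ as the largest power of two with $8^T\le k$, so that $T>(\log_2k)/6$. For smaller $k$ the claim is trivial. This completes the proof. ∎
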